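# WHEN STEADY-STATE PERTURBATION ANALYSIS CONVERGES, AND TO WHAT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study infinitesimal perturbation analysis (IPA) for Harris ergodic Lipschitz recursions, with no stability assumption on the derivative process. Under smoothness and tail conditions on the transition law, any finite almost sure limit of the averaged state derivatives is the steady-state derivative. Convergence in probability to a wrong value is possible, even when the derivatives regenerate. Under a nondegeneracy condition, almost sure convergence for all Lipschitz performance measures forces the Jacobian products to contract in mean. For smooth, uniformly ergodic, nondegenerate models, we obtain an exact criterion for strong consistency and for its rate.

## 1 INTRODUCTION

Glasserman and Glynn (1992) separate two questions about a steady-state IPA estimate. Does it converge? If so, is the limit the derivative of the steady-state mean? They answer the first by making the derivatives regenerate. They answer the second, at almost every parameter value, through convexity or a bound on a Lipschitz modulus.

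Related sufficient conditions appear in Glasserman, Hu and Strickland (1991), Hu (1992) and Glasserman (1993), and for contracting systems in Flynn (2018) and Fu (2026). Dong, Light and Tong (2026) allow locally expanding dynamics, and verify the identity of the limit model by model. Heidelberger et al. (1988) give necessary and sufficient conditions for a class of regenerative processes.

We take up both questions without assuming that the derivative process is regenerative, contracting or even tight. Section 2 gives the setting. Section 3 shows that the second question has an automatic answer when the transition law satisfies a smoothness and tail condition: if the averaged state derivatives converge, their limit is correct. Section 4 shows that contraction in mean, the usual sufficient condition for convergence, is also necessary, provided the parameter is nondegenerate and convergence is required for all performance measures. Under a further uniformity condition, convergence, strong consistency and contraction in mean are equivalent.

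## 2 THE STEADY-STATE DERIVATIVE

### 2.1 IPA Estimates

Let $S\subseteq\mathbb R^d$ be open, let $\phi:S\times\mathbb R^l\to S$, and consider

$$W_{n+1}(\theta)=\phi(W_n(\theta),U_n(\theta)),\qquad W_0(\theta)=x_0, \tag{1}$$

for $\theta$ in a bounded interval $(a,b)$. We fix $\theta_0\in(a,b)$ and omit the argument when $\theta=\theta_0$. The transition kernel is $P_\theta$, and $P=P_{\theta_0}$. A subscript on $\mathbb P$ or $\mathbb E$ indicates another initial state or law. The following conditions hold throughout.

**(A1)** The $U_n$ are i.i.d. random functions, a.s. differentiable at $\theta_0$ and Lipschitz with moduli $\kappa_n$, and $\mathbb E[\kappa_0^2+|U_0|^2]<\infty$.

**(A2)** $\phi$ is Lipschitz, with modulus $K\ge1$.

**(A3)** At $\theta_0$, the chain is aperiodic and positive Harris recurrent with invariant law $\pi$, and $\phi$ is a.s. differentiable at $(W_n,U_n)$ for every $n$.

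Put $X_n=D_w\phi(W_n,U_n)$ and $Y_n=D_u\phi(W_n,U_n)U_n'$, with value zero where a derivative does not exist. Then $\|X_n\|\le K$, $|Y_n|\le K\kappa_n$, and

$$W'_{n+1}=X_nW'_n+Y_n,\qquad W_0'=0.$$

Write $\Pi_{j,k}=X_{k-1}\cdots X_j$, $\Pi_k=\Pi_{0,k}$ and $\mathcal F_n=\sigma(U_i(\cdot):i<n)$.

A function $f:S\to\mathbb R$ is *admissible* if it is Lipschitz and a.s. differentiable at every $W_n$. Gradients are row vectors. The IPA estimate is

$$\gamma_n(f)=\frac1n\sum_{i<n}\nabla f(W_i)W_i'.$$

By dominated convergence, it is unbiased for the derivative of the finite-horizon mean.

Let $S_f$ be the set of initial states from which the path a.s. avoids the points of non-differentiability of $\phi$ and $f$. The Markov property gives $W_n\in S_f$ a.s., so $\pi(S_f)=1$ by convergence in total variation. For $x\in S_f$, the chain rule and dominated convergence give

$$\nabla P^kf(x)=\mathbb E_x[\nabla f(W_k)\Pi_k],\qquad \nabla P^{k+1}f(x)=\mathbb E_x[\nabla P^kf(W_1)X_0]. \tag{2}$$

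### 2.2 A Condition on the Transition Law

For admissible $f$, let $r_k(t)$ be the supremum over $\theta$ of the Lipschitz constant of $P_\theta^kf$ on $\{x\in S:|x|<t+1\}$. Put $r=\sum_{k\ge0}r_k$.

**(A4)** $r(t)=O(1+t)$, and $\sup_n\mathbb E[|W_n|^2+e^{c\,r(|W_n|)}]<\infty$ for some $c>0$.

This condition concerns only the kernels $P_\theta$. It does not depend on how they are simulated, and it allows $\Pi_n$ to grow exponentially.

**Example 2.1.** Consider the queue $W_{n+1}=[W_n+U_n(\theta)]^+$, where $\mathbb Ee^{cU_0(\theta)}\le\beta<1$ for all $\theta$. Two paths started below $t+1$ never move apart. They have merged by time $k$ unless $t+1+\sum_{i<k}U_i(\theta)>0$. Hence $r_k(t)\le\mathrm{Lip}(f)\min(1,e^{c(t+1)}\beta^k)$, which sums to $O(1+t)$. Since $\sup_n\mathbb Ee^{cW_n}<\infty$, (A4) holds.

**Example 2.2.** Let $W_{n+1}=\chi(W_n)+U_n(\theta)$ on $\mathbb R^d$. Here $\chi$ is bounded, differentiable at $x_0$, and Lipschitz with an arbitrary modulus. Suppose $U_0(\theta)$ has a density $p_\theta$ such that, uniformly in $\theta$, $p_\theta$ is bounded away from zero on compact sets and $\int|p_\theta(u+h)-p_\theta(u)|\,du=O(|h|)$.

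The lower bound gives a uniform Doeblin minorization. Since $P_\theta f$ has bounded oscillation, the oscillation of $P_\theta^kf$ decays geometrically. The second condition bounds $\mathrm{Lip}(P_\theta g)$ by a constant times the oscillation of $g$. So (A3) holds, and (A4) holds with bounded $r$ for every admissible $f$.

The next lemma is a perturbation formula of a familiar kind; compare Hairer and Majda (2010), and Rhee and Glynn (2017) for likelihood ratios. The function $G$ is the gradient of a solution to Poisson's equation. It corresponds to the realization factor of Cao (1994).

**Lemma 2.3.** Under (A1)–(A4), the steady-state mean $w(\theta)=\lim_nP_\theta^nf(x)$ exists and does not depend on $x$. It is differentiable at $\theta_0$, and

$$w'(\theta_0)=\mathbb E_\pi[G(W_1)Y_0],$$

where $G=\sum_{k\ge0}\nabla P^kf$ on $S_f$ and $G=0$ elsewhere.

**Proof.** The moment bounds in (A4) pass to $\pi$. Take $W_0\sim\pi$ for all $\theta$. Then $W_1(\theta_0)\sim\pi$, so

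$$e_k(\theta):=\pi P_\theta^{k+1}f-\pi P_\theta^kf=\mathbb E_\pi\big[P_\theta^kf(W_1(\theta))-P_\theta^kf(W_1(\theta_0))\big].$$

Consequently,

$$|e_k(\theta)|\le|\theta-\theta_0|\;\mathbb E_\pi\big[K\kappa_0\,r_k\big(|W_1|+(b-a)K\kappa_0\big)\big], \tag{3}$$

and these expectations are summable in $k$. Thus $\pi P_\theta^nf$ converges to $w(\theta):=\pi f+\sum_ke_k(\theta)$. Also,

$$|P_\theta^nf(x)-\pi P_\theta^nf|\le\int r_n(|x|\vee|y|)\,|x-y|\,\pi(dy)\to0.$$

Now apply the inputs $U_1(\theta),\dots,U_k(\theta)$ to each of $W_1(\theta)$ and $W_1(\theta_0)$, and evaluate $f$. The difference of the two results has mean $e_k(\theta)$. It is bounded by $\mathrm{Lip}(f)K^{k+1}\kappa_0|\theta-\theta_0|$, and its derivative at $\theta_0$ is a.s. $\nabla f(W_{k+1})\Pi_{1,k+1}Y_0$. By (2), $e_k'(\theta_0)=\mathbb E_\pi[\nabla P^kf(W_1)Y_0]$. The bound (3) justifies summing over $k$. □

## 3 CONSISTENCY

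### 3.1 A Martingale Representation

Poisson's equation is commonly used to turn additive functionals into martingales. Glynn and Olvera-Cravioto (2019) use it this way for likelihood ratio estimates. The pair $(W_n,W_n')$ may have no invariant law, but the IPA summand is linear in $W_n'$, so a solution for $W$ alone is enough.

Suppose $f$ is admissible and $G$ is a row-valued function such that, for all $n$ and some $c>0$,

$$G(W_n)=\nabla f(W_n)+\mathbb E[G(W_{n+1})X_n\mid\mathcal F_n]\ \text{ a.s.},\qquad\sup_n\mathbb Ee^{c|G(W_n)|}<\infty. \tag{4}$$

Under (A4), the function $G$ of Lemma 2.3 satisfies (4). This follows by summing (2) and using $|\nabla P^kf(x)|\le r_k(|x|)$. Define

$$D_i=G(W_{i+1})X_i-G(W_i)+\nabla f(W_i),\qquad M_n=\sum_{i<n}D_iW_i',\qquad Z_n=G(W_n)W_n'.$$

Then $M$ is a martingale, and

$$Z_{i+1}-Z_i=D_iW_i'-\nabla f(W_i)W_i'+G(W_{i+1})Y_i.$$

Summing over $i$ gives

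$$\gamma_n(f)=\bar\gamma_n+\frac{M_n-Z_n}{n},\qquad\bar\gamma_n=\frac1n\sum_{i<n}G(W_{i+1})Y_i. \tag{5}$$

By the ergodic theorem for Harris chains, $\bar\gamma_n\to\mathbb E_\pi[G(W_1)Y_0]$ a.s. The remaining term need not converge. The next lemma restricts how it can behave.

**Lemma 3.1.** Under (4), a.s. on the event $\{W_n'=o(n)\}$,

$$\liminf_n\frac{M_n-Z_n}n\le0\le\limsup_n\frac{M_n-Z_n}n.$$

**Proof.** The variables $|D_i|$ and $|G(W_i)|$ have uniformly bounded exponential moments. A union bound therefore gives

$$\mathbb E\sup_i\frac{|D_i|+|G(W_i)|}{\log(i+2)}<\infty. \tag{6}$$

Let $a_i=1/((i+2)\log(i+2))$, so that $s_n=\sum_{i<n}a_i\to\infty$. Put $N_n=\sum_{i<n}a_iD_iW_i'$.

For each integer $R$, the sum $\sum_{i<n}a_iD_iW_i'\,1\{|W_i'|\le R(i+2)\}$ is a martingale. By (6), the supremum of its absolute increments is integrable. By a theorem of Doob, such a martingale a.s. either has a finite limit or is unbounded in both directions (Hall and Heyde 1980, Theorem 2.14). On $\{W_n'=o(n)\}$, the sequence $N$ coincides with one of these martingales. So on that event, $N_n$ a.s. tends to neither $+\infty$ nor $-\infty$.

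Summation by parts gives $N_n=\mathcal L_n(M)$, where

$$\mathcal L_n(z)=a_{n-1}z_n+\sum_{i=1}^{n-1}(a_{i-1}-a_i)z_i.$$

The coefficients are nonnegative, and $\mathcal L_n(z)=s_n$ when $z_i=i$. It follows that

$$\liminf_n\frac{z_n}n\le\liminf_n\frac{\mathcal L_n(z)}{s_n}\le\limsup_n\frac{\mathcal L_n(z)}{s_n}\le\limsup_n\frac{z_n}n. \tag{7}$$

We claim that $\mathcal L_n(Z)=o(s_n)$ a.s. on $\{W_n'=o(n)\}$. First, $a_{n-1}Z_n\to0$ by (6). Second, $a_{i-1}-a_i=O(a_i/i)$. The averages of $|G(W_i)|$ converge, so the averages of $|Z_i|/i$ tend to zero. Applying (7) to the partial sums of $|Z_i|/i$ gives $\sum_{1\le i<n}a_i|Z_i|/i=o(s_n)$, which proves the claim.

If $\liminf(M_n-Z_n)/n>0$, then (7) and the claim give $N_n\to+\infty$. This has been excluded. The other inequality is symmetric. □

### 3.2 Identifying the Limit

**Theorem 3.2.** Suppose (A1)–(A4) hold. Then, a.s. on the event $\{W_n'=o(n)\}$,

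$$\liminf_n\gamma_n(f)\le w'(\theta_0)\le\limsup_n\gamma_n(f).$$

In particular, suppose (A4) holds for each coordinate function, and let $w$ be the vector of steady-state means. Then

$$\lim_n\frac1n\sum_{i<n}W_i'=w'(\theta_0)$$

a.s. on the event that the limit exists and is finite.

**Proof.** The first assertion follows from (5) and Lemmas 2.3 and 3.1. For the second, convergence of $n^{-1}\sum_{i<n}W_i'$ to a finite limit implies $W_n'=o(n)$. □

The conclusion holds at the given $\theta_0$, with no exceptional set of parameters. The same representation bounds the error in terms of a quantity computed from the run. Let

$$H_n=n+3+\sum_{i\le n}|W_i'|^2.$$

**Theorem 3.3.** Under (A1)–(A4), a.s., $\bar\gamma_n\to w'(\theta_0)$ and

$$\gamma_n(f)=\bar\gamma_n+o\big(n^{-1}H_n^{1/2}\log^2H_n\big).$$

In particular, $\gamma_n(f)\to w'(\theta_0)$ a.s. on the event $\{H_n=O(n^2/\log^4n)\}$.

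**Proof.** Choose $c'>0$ with $\sup_i\mathbb Ee^{c'|D_i|}<\infty$. By Borel–Cantelli, $\mathbb E[e^{c'|D_i|}\mid\mathcal F_i]\le i^2$ for all large $i$. Jensen's inequality for the concave function $\log^2(e+x)$ then gives $\mathbb E[|D_i|^2\mid\mathcal F_i]=O(\log^2i)$.

Consider the martingale with increments $D_iW_i'/(H_i^{1/2}\log^2H_i)$. Its conditional variances are $O(|W_i'|^2/(H_i\log^2H_i))$, which is summable, so it converges a.s. Kronecker's lemma gives $M_n=o(H_n^{1/2}\log^2H_n)$. By (6), $Z_n=O(H_n^{1/2}\log n)$. Now use (5). □

### 3.3 Two Examples

The first example shows that an IPA estimate can converge in probability to a wrong value under (A1)–(A4). Its mechanism is the gambler's doubling strategy.

**Example 3.4.** Let $\psi(x)=\min(2x,1)$ on $[0,1)$, and consider the angles

$$x_{n+1}=\psi(x_n)+\theta+\xi_n\pmod1,$$

started at $3/4$, where the $\xi_n$ are i.i.d. uniform on $[0,1)$. This has the form (1): take $W_n=e^{2\pi ix_n}$ in a planar annulus, and let $\phi$ depend on the state only through its angle. Let $f=\psi(x)-x=\min(x,1-x)$.

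For every $\theta$, the angles $x_1,x_2,\dots$ are i.i.d. uniform. So (A1)–(A4) hold, $w\equiv1/4$, and $w'=0$.

The derivative $v_n$ of the angle satisfies $v_{n+1}=\psi'(x_n)v_n+1$, with $\psi'\in\{0,2\}$. The $i$th IPA summand is $(\psi'(x_i)-1)v_i=v_{i+1}-v_i-1$. Therefore

$$\gamma_n(f)=-1+v_n/n.$$

Since $\mathbb Ev_n=n$, the estimate is unbiased. But $v_n=2^{k+1}-1$, where $k$ is the length of the current run of angles below $1/2$. Hence $\mathbb P(v_n>t)\le2/t$, and $\gamma_n(f)\to-1$ in probability.

Whenever $x_{n-1}>1/2$, we have $X_{n-1}=0$ and $v_n=1$, so the state and its derivative regenerate together. The cycle lengths are geometric. The IPA summands in each cycle add up to minus its length. Thus the regenerative ratio estimate is exactly $-1$, with zero sample variance, although the true derivative is $0$.

There is no conflict with Theorem 3.2. The cycle maxima of $v$ have infinite mean, so $\limsup v_n/n=\infty$ a.s.

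The second example shows that (A4) cannot be replaced by uniform ergodicity.

**Example 3.5.** Let $[\,\cdot\,]$ denote truncation to $[-1,1]$, and let $|\theta|<1$. According to a fair coin, set $W_{n+1}=[4W_n]$ or $W_{n+1}=[\theta|\theta|R_n]$. Here $R_n$ has density $t^{-3/2}/2$ on $[1/4,1]$. Smooth interpolation in the coin variable gives a Lipschitz $\phi$.

The chain regenerates with probability $1/2$ at each step. Its stationary law is that of $[\theta|\theta|T]$, where $T$ has density $t^{-3/2}/4$ on $[1/4,\infty)$. Integration gives $w(\theta)=\theta-\theta|\theta|/4$, so $w'(0)=1$. At $\theta_0=0$ with $x_0=0$, conditions (A1)–(A3) hold and $W_n'\equiv0$.

## 4 CONVERGENCE

We now ask when the limit exists. For $1\le p<2$, consider the following property.

**(C$_p$)** For every admissible $f$, there is a finite random variable $\gamma(f)$ such that $\gamma_n(f)=\gamma(f)+o(n^{1/p-1})$ a.s.

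Property (C$_1$) is plain almost sure convergence. Applying (C$_p$) to the coordinate functions gives

$$W_n'=o(n^{1/p})\quad\text{a.s.} \tag{8}$$

For affine recursions with i.i.d. coefficients, contraction is known to follow, in nondegenerate cases, from the existence of a stationary solution or of its moments. See Vervaat (1979), Bougerol and Picard (1992), and Alsmeyer, Iksanov and Rösler (2009). We borrow the use of symmetrization from that literature. Here the coefficients are Markov dependent, and no stationary solution is given. Condition (8) alone would allow $W'$ to be a random walk, so we need a stronger growth bound. Sections 4.1 and 4.2 do not use (A4).

### 4.1 Growth of the Derivatives

Let $J(x)$ be the orthogonal projection onto the range of $\mathbb E_x[X_0^{\mathsf T}X_0]$. Its kernel consists of the vectors that $X_0$ annihilates $\mathbb P_x$-a.s. Hence $X_n=X_nJ(W_n)$ a.s.

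**Lemma 4.1.** Suppose (C$_1$) holds and $\pi$ is not a point mass. Then there is a set $O$ with $\pi(O)>0$ such that

$$n^{-2}\sum_{i<n}1_O(W_i)\,|J(W_i)W_i'|^2\to0\quad\text{in probability.}$$

**Proof.** Let $g\in C^1(\mathbb R^d)$ have bounded gradient. By (2), $f=g-Pg$ is admissible, and (4) holds with $G=\nabla g$. By (5) and (C$_1$), $(M_n-Z_n)/n$ converges a.s. Lemma 3.1 and (8) show that its limit is zero. Since $Z_n=o(n)$, we obtain $M_n=o(n)$ a.s.

The $D_i$ are bounded by a constant $c_g$. Given $\delta>0$ and $n$, let $\sigma$ be the first $i$ at which $|M_i|$ or $c_g|W_i'|$ exceeds $\delta n$. Then $|M_{\sigma\wedge n}|\le2\delta n$, so the predictable variation satisfies $\mathbb E\langle M\rangle_{\sigma\wedge n}\le4\delta^2n^2$. Also $\mathbb P(\sigma<n)\to0$. As $\delta$ is arbitrary,

$$n^{-2}\langle M\rangle_n=n^{-2}\sum_{i<n}q_g(W_i,W_i')\to0\quad\text{in probability}, \tag{9}$$

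where $q_g(x,v)=\mathrm{Var}_x(\nabla g(W_1)X_0v)$.

Let $g_1,g_2,\dots$ list the coordinate functions together with $\sin(t\cdot y)$ and $\cos(t\cdot y)$, $t\in\mathbb Q^d$. Suppose $q_{g_j}(x,v)=0$ for all $j$. The coordinate functions show that $X_0v$ is $\mathbb P_x$-a.s. a constant vector $u$. If $u\ne0$, then $e^{it\cdot W_1}$ is a.s. constant for every rational $t$ with $t\cdot u\ne0$. In that case $P(x,\cdot)$ is a point mass.

So if $P(x,\cdot)$ is not a point mass, the common kernel of the quadratic forms $q_{g_j}(x,\cdot)$ lies in $\ker J(x)$. Since the dimension is finite, there is then an integer $k=k(x)$ with

$$\sum_{j\le k}q_{g_j}(x,v)\ge k^{-1}|J(x)v|^2\quad\text{for all }v. \tag{10}$$

Such states have positive $\pi$-measure. Otherwise every $P^n(x,\cdot)$ would be a point mass for $\pi$-a.e. $x$, and so would its total variation limit $\pi$. Choose $k$ so that the set $O$ on which (10) holds has positive measure, and apply (9). □

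### 4.2 Regeneration and Contraction

If the parameter has no effect, IPA converges whatever the Jacobians are. Some nondegeneracy is therefore needed.

Call $\Theta_m=(W_0,\Pi_m,W_m)$ the *summary* of the first $m$ steps. Fix a measurable version, valid for every initial state, of the conditional law of $(U_i,U_i')_{i<m}$ given $\Theta_m$. Say that $\Theta_m$ is *spread* if, under this law, $\sum_{i<m}\Pi_{i+1,m}Y_i$ is not confined to an affine hyperplane.

**(A5)** $\pi$ is not a point mass. For every $B$ with $\pi(B)>0$, there is an $m$ with $\mathbb P_\pi(\Theta_m\text{ is spread},\,W_m\in B)>0$.

For $d=1$, being spread means that the derivative is not determined by the endpoints and the Jacobian product. Section 4.3 verifies (A5) in two cases.

**Theorem 4.2.** Suppose (A1)–(A3) and (A5) hold, and (C$_p$) holds for some $1\le p<2$. Then, for $\pi$-a.e. $y$,

$$\mathbb E_y\sup_n\|\Pi_n\|^p<\infty\qquad\text{and}\qquad\Pi_n\to0\quad\mathbb P_y\text{-a.s.} \tag{11}$$

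In particular, $\mathbb E_y\|\Pi_n\|^p\to0$.

**Proof.** Let $B$ be the set where (11) fails, and suppose $\pi(B)>0$. We construct regenerations into $B$, and then show that (11) holds almost everywhere under the regeneration law.

*Step 1: regeneration.* Take $m$ from (A5). Given $\Theta_m$, let $\zeta$ be the difference of two independent draws of $\sum_{i<m}\Pi_{i+1,m}Y_i$. Put

$$\delta(\Theta_m)=\min_{|u|=1}\mathbb E\big[\,|u\cdot\zeta|\wedge1\mid\Theta_m\big].$$

By compactness, this is positive when $\Theta_m$ is spread. Choose $c>0$ so that the event $A=\{\delta(\Theta_m)\ge2c,\ W_m\in B\}$ has $\mathbb P_\pi(A)>0$. On $A$, every $d\times d$ matrix $\Lambda$ satisfies

$$\mathbb P\big(|\Lambda\zeta|\ge c\|\Lambda\|\mid\Theta_m\big)\ge c. \tag{12}$$

Every set of positive $\pi$-measure contains a small set of positive measure (Meyn and Tweedie 1993, Theorem 5.2.2). So there are $C\subseteq O$ with $\pi(C)>0$, an integer $m_0\ge1$, a number $\lambda>0$ and a law $\nu_0$ such that

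$$P^{m_0}(x,\cdot)\ge\lambda\nu_0,\qquad x\in C.$$

We may replace $(m_0,\nu_0)$ by $(m_0+k,\nu_0P^k)$. Since $\nu_0P^k\to\pi$ in total variation, we may thus assume $\mathbb P_{\nu_0}(A)>0$. Put $L=m_0+m$ and $\nu=\mathbb P_{\nu_0}(W_m\in\cdot\mid A)$. Then $\nu(B)=1$.

A *trial* begins at a time $t$ with $W_t\in C$ and lasts $L$ steps. After $m_0$ steps, toss a coin whose probability of heads is

$$\lambda\,\frac{d\nu_0}{dP^{m_0}(W_t,\cdot)}(W_{t+m_0}).$$

The last $m$ steps form the *window*. The trial succeeds if the coin shows heads and the summary of the window satisfies $A$. The next trial begins at the first visit to $C$ at or after time $t+L$. Let $T_0<T_1<\cdots$ be the ending times of the successful trials.

Given the history at its start, a trial succeeds with probability $\lambda\mathbb P_{\nu_0}(A)$, and on success its final state has law $\nu$. Visits to $C$ have positive frequency. We therefore have:

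**(R1)** The scheme after $T_j$ is a copy of the scheme started from $\nu$. It is independent of $T_j$ and of the history up to time $T_j-L$.

**(R2)** $\limsup_jT_j/j$ is a.s. bounded by a constant.

*Step 2: a second run.* In each successful window, redraw the inputs from their conditional law given the summary. Keep all other inputs, and call the result $(\hat W,\hat W')$. We count the redrawn inputs as part of the scheme in (R1).

Let $\mathcal G$ be generated by the coins, the summaries of the successful windows, and all inputs outside those windows. The outcome of a trial, and all later states, depend on its window only through the summary. Given $\mathcal G$, the two runs are therefore independent and identically distributed.

Let $\zeta_j$ be the difference between the derivatives generated within the $j$th successful window in the two runs. Given $\mathcal G$, the $\zeta_j$ are independent and symmetric, and each satisfies (12). At any time $k$ not strictly inside a successful window, $\hat W_k=W_k$ and

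$$W_k'-\hat W_k'=\sum_{j:T_j\le k}\Pi_{T_j,k}\,\zeta_j. \tag{13}$$

The matrices in (13) are $\mathcal G$-measurable.

For such a $k$, select the matrix of largest norm in (13). By (12) and symmetry, the sum has norm at least $c\max_j\|\Pi_{T_j,k}\|$ with conditional probability at least $c/2$. On the other hand, (8) holds for both runs. So, for every $\varepsilon>0$, $\mathbb P(|W_k'-\hat W_k'|>\varepsilon k^{1/p}\mid\mathcal G)\to0$ a.s. Hence

$$\max_{j:T_j\le k}\|\Pi_{T_j,k}\|=o(k^{1/p})\quad\text{a.s.} \tag{14}$$

Times inside a window cost at most a factor $K^m$, so (14) holds along all $k$.

*Step 3: contraction of a fractional moment.* For $j<k$, put

$$\Lambda_{j,k}=J(W_{T_k-L})\,\Pi_{T_j,T_k-L}.$$

Note that $W_{T_k-L}\in O$. Apply Lemma 4.1 to both runs, and use (13) and (R2). This gives

$$n^{-2}\sum_{k\le n}\Big|\sum_{j<k}\Lambda_{j,k}\zeta_j\Big|^2\to0\quad\text{in probability.}$$

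Multiplying the $\zeta_j$ by independent fair signs $\epsilon_j$ does not change the law of this expression. For vectors $z_j$ in any Euclidean space, the Paley–Zygmund inequality gives

$$\mathbb P\Big(\Big|\sum_j\epsilon_jz_j\Big|^2\ge\tfrac12\sum_j|z_j|^2\Big)\ge\tfrac1{12}.$$

Taking $z_j=(1\{j<k\}\Lambda_{j,k}\zeta_j)_{k\le n}$, we conclude that

$$n^{-2}\sum_{j<k\le n}|\Lambda_{j,k}\zeta_j|^2\to0\quad\text{in probability.} \tag{15}$$

Fix $\varepsilon>0$. Choose $s\ge2$ so that, for all $n\ge s$, the left side of (15) exceeds $\varepsilon^2$ with probability at most $1/2$. By (R1), the variables

$$R_i=\sum_{(i-1)s<j<k\le is}|\Lambda_{j,k}\zeta_j|^2,\qquad i\ge1,$$

are i.i.d. Taking $n=is$ gives $\mathbb P(R_1\le\varepsilon^2i^2s^2)^i\ge1/2$. Thus $\mathbb P(R_1^{1/2}>\varepsilon is)\le1/i$ for every $i$. Integrating this tail bound gives $\mathbb ER_1^{1/4}\le3(\varepsilon s)^{1/2}$.

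The sum $R_1$ has at least $s^2/4$ terms. By Jensen's inequality, the average of $|\Lambda_{j,k}\zeta_j|^{1/2}$ over these terms is at most $(2/s)^{1/2}R_1^{1/4}$. Together with (12), this shows that some pair $j<k$ satisfies

$$c^{3/2}\,\mathbb E\|\Lambda_{j,k}\|^{1/2}\le\mathbb E|\Lambda_{j,k}\zeta_j|^{1/2}\le5\varepsilon^{1/2}.$$

The matrix $\Lambda_{j,k}$ has the law of $\Lambda_{0,k-j}$, and $\varepsilon$ is arbitrary. So there is an $h\ge1$ with

$$\mathbb E\big(K^L\|\Lambda_{0,h}\|\big)^{1/2}<1. \tag{16}$$

*Step 4: the $p$th moment.* Put $Q_i=K^L\|\Lambda_{(i-1)h,ih}\|$. These variables are i.i.d. by (R1). Since $X_n=X_nJ(W_n)$,

$$\|\Pi_{T_{(i-1)h},T_{ih}}\|\le Q_i.$$

Let $\sigma_0=0$, and let $\sigma_n$ be the first $i>\sigma_{n-1}$ with $Q_{\sigma_{n-1}+1}\cdots Q_i\le1/2$. The increments of $(\sigma_n)$ are i.i.d., and by (16) they have geometric tails. Put $t_n=T_{h\sigma_n}$. By (R2), $t_n=O(n)$ a.s. Define

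$$F_n=K^L\max\{\|\Pi_{t_{n-1},k}\|:t_{n-1}\le k\le t_n-L\}.$$

The event $\{\sigma_n=i\}$ is determined by the history up to time $T_{ih}-L$. On that event, so are $F_1,\dots,F_n$. By (R1), the $F_n$ are therefore i.i.d. By (14), $F_n=o(n^{1/p})$ a.s. The second Borel–Cantelli lemma now gives $\mathbb EF_1^p<\infty$.

For $t_{n-1}\le k\le t_n$, we have $\|\Pi_{T_0,k}\|\le2^{-(n-1)}F_n$. Hence $\Pi_{T_0,k}\to0$ a.s., and $\sup_k\|\Pi_{T_0,k}\|$ has a finite $p$th moment. The chain after $T_0$ has initial law $\nu$, so (11) holds for $\nu$-a.e. $y$. This contradicts $\nu(B)=1$. □

### 4.3 An Exact Criterion

The necessary condition becomes sufficient when the chain is suitably uniform.

**(A6)** For some $m$, $\sup_xP^m(x,B)\to0$ as $\pi(B)\to0$. Moreover, (A4) holds with bounded $r$ for every admissible $f$.

**Theorem 4.3.** Suppose (A1)–(A3), (A5) and (A6) hold. For each $1\le p<2$, the following are equivalent.

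1. Property (C$_p$) holds.
2. For every admissible $f$, $\gamma_n(f)=w'(\theta_0)+o(n^{1/p-1})$ a.s.
3. For some $n$, $\sup_x\mathbb E_x\|\Pi_n\|^p<1$.

The implications $3\Rightarrow2\Rightarrow1$ do not need (A5).

**Proof.** That 2 implies 1 is immediate.

Assume 1. Put $u_n(x)=\mathbb E_x\|\Pi_n\|^p$, $\bar u_n=\sup_xu_n(x)$ and $\eta=K^{-mp}/4$. By Theorem 4.2, $u_n\to0$ $\pi$-a.e. By (A6), we can choose $k$ so that the set $B=\{u_k>\eta\}$ has $\sup_xP^m(x,B)\le\eta$.

Let $n\ge m+k$. For $y\notin B$, the Markov property gives $u_{n-m}(y)\le\eta\,\bar u_{n-m-k}$. Hence

$$\bar u_n\le K^{mp}\sup_x\mathbb E_xu_{n-m}(W_m)\le\tfrac14(\bar u_{n-m}+\bar u_{n-m-k}).$$

So $\bar u_n\to0$, which gives 3.

Assume 3. Since $\|\Pi_n\|\le K^n$, the inequality in 3 also holds for some exponent $q\in(p,2)$. By submultiplicativity, $\sup_x\mathbb E_x\|\Pi_k\|^q$ decays geometrically in $k$. Minkowski's inequality, applied to $W_n'=\sum_{j<n}\Pi_{j+1,n}Y_j$, then gives $\sup_n\mathbb E|W_n'|^q<\infty$. The function $G$ is bounded, so $Z_n$ and the increments of $M$ are bounded in $L^q$.

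The first part of (A6) implies Doeblin's condition, so the chain is uniformly ergodic (Meyn and Tweedie 1993, Theorem 16.0.2). Poisson's equation for the bounded function $x\mapsto\mathbb E_x[G(W_1)Y_0]$ therefore has a bounded solution. It follows that $n(\bar\gamma_n-w'(\theta_0))$ is a bounded term plus a martingale with $L^2$-bounded increments.

A martingale whose increments $\Delta_i$ satisfy $\sum_i\mathbb E|\Delta_i|^q/i^{q/p}<\infty$ is a.s. $o(n^{1/p})$ (Hall and Heyde 1980, Theorem 2.18). This applies to both martingales. Finally, $Z_n=o(n^{1/p})$ by Borel–Cantelli. Statement 2 follows from (5). □

The models of Example 2.2 satisfy (A6) with $m=1$. Indeed, their transition densities form a relatively compact subset of $L^1$, and $\pi$ is equivalent to Lebesgue measure.

They satisfy (A5) with $m=1$ whenever the conditional law of $U_0'$ given $U_0$ is a.s. not confined to a hyperplane. An example in any dimension is $U_n(\theta)=\xi_n+\theta\tilde\xi_n$, with independent standard Gaussian vectors. Condition (A5) can also hold when $U_n'$ is constant, as the next result shows.

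**Corollary 4.4.** Let $W_{n+1}=\chi(W_n)+\theta+\xi_n$ on $\mathbb R$, where the $\xi_n$ are i.i.d. standard Gaussian and $\chi$ is bounded, Lipschitz and differentiable at $x_0$. For $1\le p<2$, let $\rho_p$ be the spectral radius of the kernel $|\chi'(x)|^pP(x,dy)$ acting on bounded functions. Then each of statements 1 and 2 of Theorem 4.3 holds if and only if $\rho_p<1$.

**Proof.** The $n$th power of the kernel has norm $\sup_x\mathbb E_x|\Pi_n|^p$. So $\rho_p<1$ is statement 3. If $\chi$ is constant, statement 3 holds, and hence so do the others. Otherwise $\chi'$ is not a.e. constant, because $\chi$ is bounded. We verify (A5) with $m=3$.

Suppose it fails for a set $B$ with $\pi(B)>0$. Then, on $\{W_3\in B\}$, the derivative

$$W_3'=1+\chi'(W_2)+\chi'(W_2)\chi'(W_1)$$

is $\mathbb P_\pi$-a.s. a function of $\Theta_3$. The vector $(W_0,\dots,W_3)$ has a positive density, so exchanging $W_1$ and $W_2$ preserves null sets. It also preserves $\Theta_3$. Hence $\chi'(W_1)=\chi'(W_2)$ a.s. on $\{W_3\in B\}$. This makes $\chi'$ a.e. constant, a contradiction. □

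### 4.4 Remarks

Regeneration of the derivatives does not settle convergence. In Corollary 4.4, a flat piece of $\chi$ makes $X_n=0$ with positive probability, which is the regeneration condition of Glasserman and Glynn (1992). Yet $\rho_1\ge1$ if $\chi$ is steep enough elsewhere that $\inf_x\mathbb E_x|\chi'(W_1)|\ge1$. The steady-state means are then differentiable, and IPA is unbiased at every finite horizon, but it fails to converge a.s. for some admissible $f$.

Our results have three restrictions. Condition (A4) excludes some heavy-tailed queues that convexity arguments can handle. Theorem 4.2 assumes convergence for all admissible performance measures, and makes no claim about a single one. Finally, we have not determined whether (A5) can be weakened to the absence of an invariant family of proper affine subspaces, which would be the analogue of the irreducibility condition of Bougerol and Picard (1992).
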